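# The exact width at which first-order optimality is enough for two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting $N$ points by a two-layer network with $n$ hidden units, and ask when a vanishing gradient with respect to the hidden layer certifies zero loss. Earlier answers at the optimal width require the inputs to have a density or to be generic. We remove this requirement. For independent inputs with arbitrary atomless distributions, and for almost every hidden layer, the Jacobian has rank exactly $\min_S\{N-|S|+n\,r(S)\}$, where $r(S)$ is the dimension spanned by the inputs indexed by $S$. So the certificate is valid precisely when the inputs can be split into $n$ linearly independent sets. Among activations that are analytic on each half-line, we characterize those for which this holds; every non-polynomial analytic activation qualifies. We then remove randomness altogether. The formula holds for every set of nonzero inputs that are distinct up to sign, for the Gaussian and erf activations and for all analytic activations with non-meromorphic derivative. For softplus it holds to within one hidden unit on every such set with rational coordinates. As a consequence we obtain the exact number of trainable units at which gradient descent on a centered network fits arbitrary labels.

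## 1 Introduction

Training a neural network is NP-hard in the worst case [1], yet gradient methods often reach zero loss once there are more parameters than samples. One explanation goes through the Jacobian of the network outputs. If its rank equals the number of samples, the gradient of the squared loss vanishes only when every residual does.

Soudry and Carmon [18] used this observation for leaky ReLU networks with dropout-like noise. Boob and Lan [3] developed it for differentiable activations. Their main result (Lemma 4.1 and Corollary 4.2 there) concerns a fixed hidden layer with $n\le d$ linearly independent rows, and $N\le nd$ independent inputs with densities on $\mathbb R^d$. It says that the Jacobian has rank $N$ almost surely. Zhang et al. [19] and Madden and Thrampoulidis [12] lifted the restriction $n\le d$: for a non-polynomial analytic activation, the rank is $\min\{N,nd\}$ for generic inputs and weights. Related results cover deep networks [11] and ReLU networks [9].

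Another group of papers bounds the smallest singular value of the Jacobian. For well-spread random inputs this costs only logarithmic factors in the number of parameters [2, 14]. For arbitrary inputs, the required width depends on the least eigenvalue of a limiting kernel and can be much larger [7, 16].

The exact results above exclude a null set of inputs. That set may contain every sample from a low-dimensional manifold, a union of subspaces, or a grid. On such data the value $\min\{N,nd\}$ can be wrong, because a hidden unit has only $r$ effective parameters on an $r$-dimensional subspace.

We show that this is the only obstruction. Our main result, Theorem 4.2, gives the exact rank for independent inputs whose laws have no atoms, at every width. The laws may differ from each other and may be supported on curves or fractals. Our condition on the activation is necessary as well as sufficient, and all nine activations listed in [3] satisfy it. The rank theorem of [12, 19] for non-polynomial activations is the special case of inputs with densities. Theorems 4.6 and 4.7 treat deterministic inputs, including discrete ones, for which the answer depends more delicately on the activation.

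The deterministic question has relatives in algebraic geometry. Draisma [5] bounds dimensions of secant varieties by sending parameters to infinity, an idea we use in Theorem 4.6. Montúfar and Morton [15] found the dimension of the restricted Boltzmann machine, which corresponds to a softplus network with a linear term on the full Boolean cube. Mohammadi, Sidman and Theran [13] study when the matroid of a secant variety is a matroid union, and show that it need not be. Our formula is a statement of this type.

Like the rank theorems of [3, 12, 19], ours do not exclude bad stationary points at exceptional, data-dependent hidden layers. They also give no numerical bound on the smallest singular value.

## 2 Notation and Problem of Interest

Write $[q]=\{1,\dots,q\}$, and let $u[k]$ be the $k$-th coordinate of $u$. Scalar functions act on vectors entrywise. The hidden layer $W\in\mathbb R^{n\times d}$ has rows $w_1,\dots,w_n$, and the output layer is $\theta\in\mathbb R^n$. The activation $h$ is continuously differentiable, and $g:=h'$. Given nonzero inputs $u^i\in\mathbb R^d$ and labels $v^i\in\mathbb R$, the training loss is
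$$
f(W,\theta)=\frac1{2N}\sum_{i=1}^N\big(v^i-\theta^Th(Wu^i)\big)^2. \tag{2.1}
$$
"Almost every $W$" refers to Lebesgue measure. A measure is *atomless* if every single point has measure zero.

For $S\subseteq[N]$ let $r(S)=\dim\operatorname{span}\{u^i:i\in S\}$, and put
$$
\rho_n=\min_{S\subseteq[N]}\{N-|S|+n\,r(S)\},\qquad
n^*=\max_{S\ne\emptyset}\left\lceil\frac{|S|}{r(S)}\right\rceil. \tag{2.2}
$$
Then $\rho_n=N$ if and only if $n\ge n^*$. We use the matroid union theorem of Edmonds and Nash-Williams ([8]; [17, Chapter 42]): *$\rho_n$ is the largest number of inputs that can be split into $n$ linearly independent sets.* For rational inputs, $\rho_n$ and $n^*$ can be computed in polynomial time.

## 3 The basic idea and the Algorithm

Define $\psi_W(u)=g(Wu)\otimes u\in\mathbb R^{nd}$ and
$$
D(W)=\big[\psi_W(u^1)\ \cdots\ \psi_W(u^N)\big].
$$
If $s$ is the vector of residuals $v^i-\theta^Th(Wu^i)$, then the gradient, written as a vector, is
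$$
\nabla_Wf(W,\theta)=-\tfrac1N(\operatorname{diag}\theta\otimes I_d)\,D(W)\,s. \tag{3.1}
$$
As in [3], the question is whether $D(W)$ has rank $N$.

The columns indexed by $S$ lie in $\mathbb R^n\otimes\operatorname{span}\{u^i:i\in S\}$, which has dimension $n\,r(S)$. Hence, for all inputs, activations and weights,
$$
\operatorname{rank}D(W)\le\rho_n. \tag{3.2}
$$
To prove equality for random inputs, we show that a column $\psi_W(u^i)$ almost surely lies in the span of other columns only if the whole space $\mathbb R^n\otimes u^i$ does. For deterministic inputs, our main method is to expand a determinant and find a term that cannot cancel.

The rank formula also determines when the following method succeeds. It trains the centered and rescaled network of Chizat, Oyallon and Bach [4].

> **Algorithm 1.** The parameters are $\theta$ with nonzero entries, a scale $\beta>0$ and a step size $\gamma>0$.
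>
> 1. Draw $W_0$ from any density, independently of the inputs.
> 2. Let $\tilde f(W)$ be the loss (2.1) of the predictor $u\mapsto\beta\,\theta^T\big(h(Wu)-h(W_0u)\big)$.
> 3. For $k=0,1,\dots$, set $W_{k+1}=W_k-\gamma\nabla\tilde f(W_k)$.

This predictor is an ordinary two-layer network with $n$ trainable units and $n$ frozen ones.

## 4 When first-order optimality is enough

Call $h$ *half-analytic* if $g$ agrees on $[0,\infty)$ and on $(-\infty,0]$ with functions $g_+$ and $g_-$ that are real analytic on open intervals containing these half-lines. For such $h$ we consider the following condition.

**C.** Neither $g_+$ nor $g_-$ is a quotient $P/Q$ of real polynomials with $\deg Q\le1$.

It holds for:

- every non-polynomial analytic $h:\mathbb R\to\mathbb R$, such as softplus, sigmoid, tanh, Gaussian, erf, arctan, SiLU and GELU. Indeed, an identity $Qg=P$ extends to all of $\mathbb R$, so a root of $Q$ is a root of $P$ and $g$ is a polynomial;
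- the Elliot activations, for which $g_\pm(t)$ is a nonzero multiple of $(1\pm t)^{-2}$.

We begin with a lemma about a single hidden unit.

**Lemma 4.1.** *Let $h$ satisfy **C**, let $\mu$ be an atomless probability measure on $\mathbb R^d$, and let $V$ be a finite-dimensional space of Borel functions on $\mathbb R^d$. For almost every $w$, the following holds simultaneously for all $a\in\mathbb R^d$ and $p\in V$:*
$$
\mu\{u:\ g(w\cdot u)\,(a\cdot u)=p(u),\ \ a\cdot u\neq0\}=0.
$$

**Proof.** *Step 1: localization.* Since $\mu\{0\}=0$, Fubini's theorem gives $\mu\{u:w\cdot u=0\}=0$ for almost every $w$. The set $\{(w,u):w\cdot u\ne0\}$ is a countable union of products $\Omega\times O$ of open balls. So it suffices to treat $w\in\Omega$ and $u\in O$ for one such product.

After replacing $w$ by $-w$ and $g(t)$ by $g(-t)$ if necessary, we have $w\cdot u>0$ there. Enlarge $\Omega$ to the open convex cone it generates. Let $\mathbb F$ be the fraction field of the real analytic functions on $\Omega$. Let $\mathbf p(u)\in\mathbb R^m$ list the values at $u$ of a basis of $V$, and set
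$$
\Psi_w(u)=\big(g_+(w\cdot u)\,u,\ \mathbf p(u)\big).
$$
For fixed $u\in O$, this function of $w$ is a vector $\Psi(u)\in\mathbb F^{d+m}$.

Consider two families of subsets of $O$:

- the sets $\{u:\Psi(u)\in L\}$, where $L$ is an $\mathbb F$-subspace;
- the intersections of $O$ with real algebraic sets.

Sets of the first kind are Borel, because $L$ is defined by finitely many equations with analytic coefficients, and these can be tested at countably many $w$. Both families contain $O$ and are closed under finite intersections. Neither has an infinite strictly decreasing chain. For the first family this is because a member is determined by the span of its image under $\Psi$. For the second it is Hilbert's basis theorem.

By Lemma A.1, $O$ is, up to a null set, a countable union of Borel sets $Z$ of positive measure such that
$$
\text{every member of either family contains }Z\text{ or meets it in a null set.} \tag{4.1}
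$$
It suffices to treat one such $Z$. Put
$$
E=\operatorname{span}Z,\qquad H=E\times\operatorname{span}\mathbf p(Z),\qquad \ell=\dim H.
$$
All vectors $\Psi_w(u)$ with $u\in Z$ lie in $H$. Linear functionals on $H$ correspond to pairs $(a,p)\in E\times V|_Z$, where $(a,p)$ takes the value $g_+(w\cdot u)(a\cdot u)-p(u)$ at $\Psi_w(u)$.

*Step 2: it suffices that $\Psi(Z)$ has rank $\ell$ over $\mathbb F$.* Suppose it does. Choosing points one at a time and using (4.1), we see that for almost every $(u_1,\dots,u_\ell)\in Z^\ell$ the vectors $\Psi(u_k)$ are independent over $\mathbb F$. Their determinant in a basis of $H$ is then a nonzero analytic function of $w$, so it is nonzero almost everywhere.

By Fubini's theorem, for almost every $w$, almost every tuple gives a basis $\Psi_w(u_1),\dots,\Psi_w(u_\ell)$ of $H$. Fix such a $w$. If $g_+(w\cdot u)(a\cdot u)=p(u)$ on a subset of $Z$ of positive measure, then that subset contains such a tuple. The corresponding functional vanishes on $H$, and so $a\cdot u=0$ on $Z$, as required.

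Assume from now on that the rank is less than $\ell$. Then all these determinants vanish identically in $w$. We derive a contradiction in two cases.

*Step 3: $g_+$ is not rational.* The diagonal is null for $\mu\otimes\mu$. Hence, by Fubini's theorem, we can choose $z\in\Omega$ such that every level set of $t(u):=z\cdot u$ is $\mu$-null.

Substitute $w=\lambda z$. Each determinant is analytic near $\lambda=0$ and vanishes for $\lambda>0$, so it vanishes as a power series. Linear algebra over $\mathbb R((\lambda))$ gives $a_k\in E$ and $p_k\in V|_Z$, not all zero, with
$$
g_+(\lambda t(u))\sum_{k\ge0}(a_k\cdot u)\lambda^k=\sum_{k\ge0}p_k(u)\lambda^k\qquad(u\in Z) \tag{4.2}
$$
as formal series. Some $a_{k_0}$ is nonzero, since otherwise all $p_k$ would vanish too.

Let $\mathcal M$ be the $\mathbb R[t]$-module of functions on $Z$ generated by the linear functions and $V|_Z$, with $t$ acting as multiplication by $t(u)$. By (4.1), $a_{k_0}\cdot u$ is nonzero almost everywhere on $Z$. So is every nonzero polynomial in $t(u)$. Thus $a_{k_0}\cdot u$ is not a torsion element. Since $\mathcal M$ is finitely generated, it is free modulo torsion. There is therefore an $\mathbb R[t]$-linear map $\mathcal M\to\mathbb R[t]$ that does not kill $a_{k_0}\cdot u$.

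Apply this map to each coefficient of (4.2). We obtain
$$
g_+(\lambda t)A(\lambda,t)=B(\lambda,t)\quad\text{in }\mathbb R[t][[\lambda]],\qquad A\neq0.
$$
The degrees of $A$ and $B$ in $t$ are bounded, because $E$ and $V$ are finite-dimensional.

Give $\lambda^kt^l$ the grade $k-l$. The series $g_+(\lambda t)$ has grade zero. Choose a grade $\kappa$ in which $A$ is nonzero. By the degree bound, the parts of $A$ and $B$ of that grade are $\lambda^\kappa A_*(\lambda t)$ and $\lambda^\kappa B_*(\lambda t)$ for polynomials $A_*\ne0$ and $B_*$. Hence $g_+A_*=B_*$, and $g_+$ is rational, a contradiction.

*Step 4: $g_+=P/Q$ with $P,Q$ coprime.* Here $Q(0)\ne0$, and $q:=\deg Q\ge2$ by **C**. Linear algebra over $\mathbb R(w)$ gives polynomial maps $w\mapsto a(w)\in E$ and $w\mapsto p_w\in V|_Z$, with $a\not\equiv0$, such that
$$
P(w\cdot u)\,(a(w)\cdot u)=Q(w\cdot u)\,p_w(u)\qquad(u\in Z).
$$
By Bézout's identity for $P$ and $Q$, the polynomial $Q(w\cdot u)$ divides $a(w)\cdot u$ in $\mathbb R[w]$ for each $u\in Z$.

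Let $\mathcal R$ be the ring of polynomial functions on $Z$. It is an integral domain by (4.1). Since $Q(0)\ne0$, the quotient $G=(a(w)\cdot u)/Q(w\cdot u)$ is a nonzero element of $\mathcal R[[w]]$. At every point of $Z$ it is a polynomial of degree at most $\deg a$, so in fact $G\in\mathcal R[w]$. Let $c$ be a nonzero coefficient of $G$.

There is a real valuation $\nu$ on the fraction field of $\mathcal R$, trivial on $\mathbb R$, with
$$
\nu(c)\le0,\qquad \eta:=\min_k\nu(u[k])<0.
$$
To see this, suppose first that $c$ is transcendental over $\mathbb R$, and extend the valuation $-\deg$ of $\mathbb R(c)$. Then $\nu(c)<0$, which forces $\eta<0$ because $c$ is a polynomial in $u$. If instead $c$ is algebraic, then $\nu(c)=0$ for every valuation trivial on $\mathbb R$. As $Z$ is infinite, some coordinate $u[k]$ is transcendental, and we extend $-\deg$ from $\mathbb R(u[k])$.

Extend $\nu$ to polynomials in $w$ by taking the minimum over coefficients. By Gauss's lemma this is additive on products. We have $\nu(a(w)\cdot u)\ge\eta$ and $\nu(Q(w\cdot u))=q\eta$. Therefore
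$$
\eta\le\nu(a(w)\cdot u)=q\eta+\nu(G)\le2\eta,
$$
which contradicts $\eta<0$. ∎

**Theorem 4.2.** *For a half-analytic activation $h$, the following are equivalent.*

1. *$h$ satisfies **C**.*
2. *For all $n,d,N$ and all independent inputs $u^1,\dots,u^N$ with atomless laws, almost surely*
$$
\operatorname{rank}D(W)=\rho_n\quad\text{for almost every }W. \tag{4.3}
$$

**Proof.** Assume **C**. For $T\subseteq[N]$ let $L_T$ be the span of the columns of $D(W)$ indexed by $T$. We claim that for almost every choice of weights and inputs,
$$
i\notin T,\ \ \psi_W(u^i)\in L_T\quad\Longrightarrow\quad\mathbb R^n\otimes u^i\subseteq L_T. \tag{4.4}
$$

Fix $i$, $T\not\ni i$ and $j\in[n]$, and consider the Borel event that $\psi_W(u^i)\in L_T$ but $e_j\otimes u^i\notin L_T$. Fix the rows $w_l$ with $l\ne j$, and let $V$ be spanned by the functions $g(w_l\cdot u)u[k]$ for $l\neq j$ and $k\in[d]$. Take $w_j$ outside the null set that Lemma 4.1 gives for $V$ and the law of $u^i$. Finally, fix the other inputs and a basis of $L_T^\perp$.

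On our event, some basis vector $(a_1,\dots,a_n)$ satisfies
$$
\sum_l g(w_l\cdot u^i)(a_l\cdot u^i)=0,\qquad a_j\cdot u^i\ne0.
$$
By the lemma, this has probability zero over $u^i$. Fubini's theorem and a finite union prove (4.4).

We finish with a general-position argument in the spirit of Lovász [10]. Let $S$ be the set of indices that occur in some linear dependence among the columns. Then $\operatorname{rank}D(W)=N-|S|+\dim L_S$. For each $i\in S$ we have $\psi_W(u^i)\in L_{S\setminus\{i\}}$, so (4.4) gives $\dim L_S=n\,r(S)$. The rank is thus at least $\rho_n$, and (3.2) gives equality.

Conversely, suppose $g_+=P/Q$ with $\deg Q\le1$. Multiplying both by $1+t$ if necessary, assume $\deg Q=1$. Choose $\delta\ge0$ with $\deg P\le\delta$. Take $d=2$, $N=2n$ and $u^i=(1,x_i)$, with the $x_i$ independent and uniform on $[0,1]$. Then $\rho_n=2n$ almost surely.

Let $W$ have positive entries. On the line $u[1]=1$, the function $Q(w_j\cdot u)$ is a nonzero linear form in $u$. So a nontrivial combination of the two rows of $D(W)$ belonging to unit $j$ equals $(P(w_j\cdot u^i))_i$. These $n$ vectors lie in a space of dimension at most $\delta+1$. Thus $\operatorname{rank}D(W)\le n+\delta+1<2n$ for large $n$, on an open set of weights. For $g_-$, use $1-t$ and negative weights. ∎

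**Corollary 4.3.** *Let $h$ satisfy **C**, and let the inputs be independent with atomless laws. Almost surely, the following hold.*

1. *If $n\ge n^*$, then for almost every $W$, every $\theta$ with nonzero entries and all labels, $\nabla_Wf(W,\theta)=0$ implies $f(W,\theta)=0$.*
2. *If $n<n^*$, then for every $(W,\theta)$ there are labels with $\nabla_Wf(W,\theta)=0$ and $f(W,\theta)>0$.*

**Proof.** The first statement follows from (3.1) and (4.3). For the second, use (3.2) to choose labels whose residual is a nonzero vector in $\ker D(W)$. ∎

**Remark 4.4.** If the laws also give zero mass to every hyperplane through the origin, then $\rho_n=\min\{N,nd\}$. So $\lceil N/d\rceil$ units suffice even for inputs on the curve $(x,x^2,\dots,x^d)$. The theorem also applies to the last hidden layer of a deep network whose earlier layers are fixed. Those layers may have any widths, provided the features they produce have atomless laws.

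**Remark 4.5.** Without densities, "almost every $W$" cannot be replaced by "every nonsingular $W$" as in [3]. Take $W=I_d$ with $d\ge2$, and $d(d-1)$ inputs with a density on the hyperplane $u[1]=u[2]$. The first two units agree on the data, so the rank is at most $(d-1)^2<\rho_d$.

We turn to deterministic inputs. Call them *distinct up to sign* if they are nonzero and $u^i\neq\pm u^k$ for $i\ne k$. When the inputs have a bias coordinate equal to $1$, this only asks that they be distinct.

**Theorem 4.6.** *Let $h$ be analytic on $\mathbb R$, and let the inputs be distinct up to sign. Then (4.3) holds for every $n$ in each of the following cases.*

(a) *$g$ has no meromorphic extension to $\mathbb C$.*

(b) *$g$ has such an extension, and $\log|g(\zeta t)|\sim c|t|^\alpha$ as $t\to\pm\infty$, for some complex $\zeta\neq0$, real $c\neq0$, and $\alpha>0$ with $\alpha\ne1$.*

(c) *The same asymptotic holds with $\alpha=1$, and no signed sum $\sum_{i\in A}\pm u^i$ with $1\le|A|\le2d$ is zero.*

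Case (a) includes $h(t)=t/\sqrt{1+t^2}$ and $h(t)=(t+\sqrt{t^2+4})/2$. Case (b) includes the Gaussian and erf activations, with $\zeta=1$ and $\alpha=2$. Case (c) includes sigmoid and tanh.

**Proof.** The minors of $D(W)$ are analytic, so it suffices to find one $W$ with rank $\rho_n$. Keep $\rho_n$ inputs that split into $n$ independent sets. Complete each set to a basis by adding new points one at a time. The hypotheses on the inputs forbid only finitely many choices at each step, so we can preserve them.

We may therefore assume that $N=nd$ and that there is a *basis partition*: an ordered partition $\pi=(B_1,\dots,B_n)$ of $[N]$ whose blocks index bases. Laplace expansion along the $n$ blocks of rows gives
$$
\det D(W)=\sum_\pi\kappa_\pi\prod_{j=1}^n\prod_{i\in B_j}g(w_j\cdot u^i). \tag{4.5}
$$
The sum runs over basis partitions, and $\kappa_\pi=\pm\prod_j\det[u^i]_{i\in B_j}\neq0$. We must show that (4.5) is not identically zero.

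*Case (a).* Let $R<\infty$ be the largest radius of a disc about $0$ to which the germ of $g$ extends meromorphically. Choose $z$ so that, after renumbering, $\lambda_i=z\cdot u^i$ satisfy $0<|\lambda_1|<\dots<|\lambda_N|$.

We show by induction on $m$ that the functions $\prod_{i\in I}g(\lambda_it)$, for $I\subseteq[m]$, are linearly independent. For $m=1$ this holds because $g$ is not constant. For $m>1$, write a relation as $A(t)+g(\lambda_mt)B(t)=0$, where $A$ and $B$ involve only subsets of $[m-1]$. Both are meromorphic for $|t|<R/|\lambda_{m-1}|$. If $B\not\equiv0$, then $g$ extends meromorphically to radius $R|\lambda_m/\lambda_{m-1}|>R$, which is impossible. So $A\equiv B\equiv0$, and the relation is trivial by induction.

With $w_j=t_jz$, the terms of (4.5) are therefore linearly independent functions of $(t_1,\dots,t_n)$.

*Cases (b) and (c).* Define the weight of $\pi$ by
$$
F_\pi(W)=c\sum_j\sum_{i\in B_j}|w_j\cdot u^i|^\alpha.
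$$
Call distinct basis partitions $\pi,\pi'$ *neighbours* if there are $j$, $i\in B_j$ and $k\in B_j'$, with $i\ne k$, such that $B_j\setminus\{i\}$ and $B'_j\setminus\{k\}$ span the same hyperplane. Fix an open ball of matrices $W$ on which no $w_j\cdot u^i$ vanishes. We claim that, for neighbours, the analytic function $F_\pi-F_{\pi'}$ is not identically zero on this ball.

In case (c), pick $j$ with $B_j\neq B_j'$. The gradient in $w_j$ is $c$ times a signed sum over $B_j\triangle B_j'$, which is nonzero.

In case (b), suppose the function vanishes, and differentiate in $w_j$ along a normal $y$ to the common hyperplane. This gives
$$
(y\cdot u^i)\operatorname{sgn}(w_j\cdot u^i)|w_j\cdot u^i|^{\alpha-1}
=(y\cdot u^k)\operatorname{sgn}(w_j\cdot u^k)|w_j\cdot u^k|^{\alpha-1},
$$
with both sides nonzero. Since $\alpha\ne1$, the ratio $(w_j\cdot u^k)/(w_j\cdot u^i)$ is constant, so $u^k=bu^i$ for some $b$. Substituting gives $|b|^\alpha=1$, contrary to the hypothesis on the inputs.

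Choose $W$ in the ball at which no two neighbours have equal weight. By Lemma A.2, exactly one basis partition has maximum weight. As $\tau\to+\infty$, the term of $\det D(\zeta\tau W)$ indexed by $\pi$ has modulus $\exp\big(\tau^\alpha(F_\pi(W)+o(1))\big)$, so one term dominates the sum. The meromorphic function $\lambda\mapsto\det D(\lambda W)$ is thus not identically zero, and it is nonzero for some real $\lambda$. ∎

Softplus falls under none of these cases. We treat it through the multiplicative structure of $e^{h(t)}=1+e^t$.

**Theorem 4.7.** *Let $h(t)=\log(1+e^t)$, and let the inputs be rational and distinct up to sign. Then for almost every $W$,*
$$
\rho_{n-1}\le\operatorname{rank}D(W)\le\rho_n .
$$
*In particular, the least width giving rank $N$ is $n^*$ or $n^*+1$.*

**Proof.** The case $n=1$ is trivial, since $\rho_0=0$. Otherwise keep $\rho_{n-1}$ inputs that split into $n-1$ independent sets, and clear denominators. We may then assume that $u^i\in\mathbb Z^d$ and
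$$
|S|\le(n-1)\,r(S)\quad\text{for all }S\subseteq[N]. \tag{4.6}
$$
We must show that the generic rank is $N$. Write $\mathbb T^m=(\mathbb C^*)^m$, with the usual multi-index notation for monomials. All closures below are Zariski closures in a torus.

*Step 1: reduction to one unit.* Let $Y\subseteq\mathbb T^N$ be the closure of the image of the rational map
$$
(x_1,\dots,x_n)\mapsto\Big(\prod_j(1+x_j^{u^i})\Big)_{i\in[N]},\qquad x_j\in\mathbb T^d.
$$
At $x_j=e^{w_j}$, its Jacobian in logarithmic coordinates is $D(W)^T$. Positive real points are Zariski dense, so the generic rank of $D(W)$ is $\dim Y$.

Take the quotient of $\mathbb T^N$ by the identity component of the stabilizer of $Y$. The quotient map has the form $y\mapsto\prod_iy_i^{K_i}\in\mathbb T^m$, where the vectors $K_i\in\mathbb Z^m$ span $\mathbb R^m$. If $m=0$ then $Y=\mathbb T^N$ and we are done. Otherwise, for $S\subseteq[N]$ and an integer $m\times d$ matrix $\Lambda$, put
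$$
\Phi_{S,\Lambda}(x)=x^\Lambda\prod_{i\in S}(1+x^{u^i})^{K_i},
$$
where $x^\Lambda$ lists the monomials given by the rows of $\Lambda$. Let $X_{S,\Lambda}$ be the closure of its image, which is irreducible. Set $X=X_{[N],0}$ and $k=\dim X$.

The image of $Y$ in $\mathbb T^m$ is the closure of the $n$-fold product $X\cdots X$, and it has finite stabilizer. Lemma A.3 gives
$$
\dim Y=N-m+nk.
$$
It remains to prove that $m\le nk$.

*Step 2: a minimal description of $X$.* Choose $(S,\Lambda)$ with $X_{S,\Lambda}=X$ and $|S|$ as small as possible. Let $e$ be the dimension spanned by the rows of $\Lambda$ together with the $u^i$, $i\in S$. We claim that $e\le k$.

Suppose $e>k$, and let $y$ be in the image of $\Phi_{S,\Lambda}$. The fibre over $y$ has dimension at least $d-k$. The joint level sets of $x^\Lambda$ and the $x^{u^i}$, $i\in S$, have the smaller dimension $d-e$. On the fibre, $x^\Lambda$ is determined by those $x^{u^i}$. Hence some $x^{u^i}$ with $i\in S$ is nonconstant on an irreducible curve in the fibre.

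This function has a zero on the smooth completion of the curve. Expanding there gives a vector $x(\tau)$ of Laurent series with $\Phi_{S,\Lambda}(x(\tau))=y$, whose vector of orders $\omega\in\mathbb Z^d$ satisfies $\omega\cdot u^i>0$. Put
$$
S'=\{l\in S:\omega\cdot u^l=0\}\subsetneq S,\qquad
\Lambda'=\Lambda+\sum_{l\in S:\ \omega\cdot u^l<0}K_l(u^l)^T.
$$
Along $x(\tau)$, the factor $1+x^{u^l}$ equals $1+O(\tau)$ if $\omega\cdot u^l>0$, and $x^{u^l}(1+O(\tau))$ if $\omega\cdot u^l<0$. Thus $\Phi_{S',\Lambda'}(x(\tau))\to y$, and so $y\in X_{S',\Lambda'}$.

Only finitely many pairs $(S',\Lambda')$ arise as $y$ varies. By irreducibility, $X\subseteq X_{S',\Lambda'}$ for one of them; fix it, together with an $\omega$ that produces it. The logarithmic Jacobian of $\Phi_{S,\Lambda}$ is
$$
\Lambda+\sum_{l\in S}\frac{x^{u^l}}{1+x^{u^l}}K_l(u^l)^T.
$$
Replacing $x$ by $x\tau^\omega$ and letting $\tau\to0$ turns it into that of $\Phi_{S',\Lambda'}$. Rank cannot increase in a limit, so $\dim X_{S',\Lambda'}\le k$. Hence $X_{S',\Lambda'}=X$, contradicting the choice of $S$.

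*Step 3: counting.* By Step 2, both $r(S)$ and $\operatorname{rank}\Lambda$ are at most $k$. So by (4.6), $X$ lies in a subtorus of dimension at most $|S|+\operatorname{rank}\Lambda\le nk$.

If this subtorus were proper, a nontrivial character would equal $1$ on $X$. That would give an identity $\sum_ic_ih(w\cdot u^i)\equiv0$ with $c\ne0$. Restrict it to $w=tz$, where the numbers $|z\cdot u^i|$ are distinct and positive. The function $h(t)-t/2$ is even and not a polynomial, so $\sum_ic_i(z\cdot u^i)^{2l}=0$ for infinitely many $l$. Comparing growth rates forces $c=0$, a contradiction. Thus $m\le nk$. ∎

**Remark 4.8.** Condition **C** alone is not enough for deterministic inputs. Take $h=\exp$, $n=2$, and the nine inputs $e_a+e_{3+b}\in\mathbb R^6$ with $a,b\in[3]$. They split into two independent sets, because $K_{3,3}$ is a union of two forests. But the outputs always form a singular $3\times3$ matrix, so $\operatorname{rank}D(W)\le8$.

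We do not know whether the signed-sum hypothesis can be dropped for sigmoid and tanh, or whether softplus ever needs the extra unit. The signed-sum hypothesis is mild for noisy data of finite precision. If all input coordinates are independent and take no value with probability above $p$, a union bound shows that it fails with probability at most $((2N+1)^2p)^d$.

## 5 Convergence results

We now apply the rank formula to Algorithm 1. The convergence estimate is the standard local argument (see [4, 16]). What Section 4 adds is the exact width at which it applies.

**Theorem 5.1.** *Assume the hypotheses of Corollary 4.3 or of Theorem 4.6. Almost surely, the following hold.*

1. *Suppose $n\ge n^*$. There are $b,M>0$ and $q\in(0,1)$, independent of the label vector $v$, such that Algorithm 1 with $\beta\ge b\|v\|$ and $\gamma=N/(\beta M)^2$ satisfies*
$$
\tilde f(W_k)\le q^{2k}\tilde f(W_0).
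$$
*The iterates converge to a global minimizer, and $D$ has rank $N$ at every iterate and at the limit.*
2. *Suppose $n<n^*$. For each $\beta$, and for almost every label vector, no $W$ satisfies $\tilde f(W)=0$.*

*Under the hypotheses of Theorem 4.7, the first conclusion holds for $n\ge n^*+1$ and the second for $n<n^*$.*

**Proof.** Let $J(W)=D(W)^T(\operatorname{diag}\theta\otimes I_d)$ and $J_0=J(W_0)$. In the first case, $J_0$ has rank $N$ almost surely. Let $\sigma>0$ and $M$ be its $N$-th and first singular values. Choose $R>0$ such that
$$
\|J(W)-J_0\|\le\varepsilon:=\frac{\sigma^2}{6M}\quad\text{whenever }\|W-W_0\|_F\le R.
$$
Then $J$ has rank $N$ throughout this ball. Set $q=1-\sigma^2/(2M^2)$ and $b=4M/(R\sigma^2)$.

Let $s_k$ be the residual at $W_k$. Then $s_0=v$ and
$$
W_{k+1}-W_k=\frac{1}{\beta M^2}J(W_k)^Ts_k.
$$
Suppose that $W_0,\dots,W_k$ lie in the ball and that $\|s_l\|\le q^l\|v\|$ for $l\le k$. Then
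$$
\sum_{l\le k}\|W_{l+1}-W_l\|_F\le\frac{2\|v\|}{\beta M(1-q)}\le R,
$$
so $W_{k+1}$ lies in the ball too. If $\bar J$ is the average of $J$ on the segment from $W_k$ to $W_{k+1}$, then
$$
s_{k+1}=\big(I-M^{-2}\bar JJ(W_k)^T\big)s_k.
$$
We have $\|I-M^{-2}J_0J_0^T\|=1-\sigma^2/M^2$ and
$$
\|\bar JJ(W_k)^T-J_0J_0^T\|\le2M\varepsilon+\varepsilon^2\le\sigma^2/2.
$$
Hence $\|s_{k+1}\|\le q\|s_k\|$, which completes the induction. The steps are summable, so the iterates converge to a point of the ball with zero loss.

In the second case, choose $S$ with $|S|>n\,r(S)$. The predictions on $S$ depend only on the restrictions of the rows of $W$ to $\operatorname{span}\{u^i:i\in S\}$. They form a locally Lipschitz image of $\mathbb R^{n\,r(S)}$, which is a null set in $\mathbb R^{|S|}$. ∎

## A Proofs of Auxiliary Results

### A.1 Decomposing a measure

**Lemma A.1.** *Let $\mu$ be a finite Borel measure on $O$. Let $\mathcal C_1,\mathcal C_2$ be families of Borel subsets of $O$. Suppose each contains $O$, is closed under finite intersections, and has no infinite strictly decreasing chain. Then, up to a null set, $O$ is a countable union of Borel sets $Z$ of positive measure such that every $C\in\mathcal C_1\cup\mathcal C_2$ satisfies $Z\subseteq C$ or $\mu(Z\cap C)=0$.*

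**Proof.** Let $A$ have positive measure. Choose $C_1\in\mathcal C_1$ minimal with $\mu(A\cap C_1)>0$. Then choose $C_2\in\mathcal C_2$ minimal with $\mu(A\cap C_1\cap C_2)>0$, and put $Z=A\cap C_1\cap C_2$. If $C\in\mathcal C_l$ and $\mu(Z\cap C)>0$, minimality gives $C_l\cap C=C_l$, so $Z\subseteq C$.

Thus every set of positive measure contains a set $Z$ of the required kind. A maximal disjoint family of such sets is countable, and its union has null complement. ∎

### A.2 Ties between basis partitions

The next proof adapts the shortest-cycle argument from weighted matroid intersection [17, Chapter 41]. Neighbours are defined in the proof of Theorem 4.6.

**Lemma A.2.** *Give each basis partition the weight $\sum_j\sum_{i\in B_j}c_{ij}$, where the $c_{ij}$ are real. If the maximum is attained more than once, then it is attained by two neighbours.*

**Proof.** Let $\pi\neq\pi'$ be maximizers. Form a directed graph on $[N]$ as follows. For $k\in B_j$ and $i\notin B_j$, draw an arc $i\to k$ if $u^k$ has a nonzero coefficient when $u^i$ is expanded in the basis $B_j$. The *gain* of this arc is $c_{ij}-c_{kj}$.

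For each $j$, the matrix of coefficients of $B_j'\setminus B_j$ on $B_j\setminus B_j'$ is nonsingular. A nonzero term of its determinant matches these two sets along arcs. Together, these matchings form disjoint cycles of total gain zero. So there is a cycle of nonnegative gain. Let $C$ be a shortest one.

Let $A_j$ be the set of arcs of $C$ with head in $B_j$. For distinct $e,e'\in A_j$, write $e\succ e'$ if $\operatorname{tail}(e)\to\operatorname{head}(e')$ is an arc. We claim that this relation is acyclic.

Suppose $e_1\succ\dots\succ e_m\succ e_{m+1}=e_1$. Let $P_l$ be the path along $C$ from $\operatorname{head}(e_{l+1})$ to $\operatorname{tail}(e_l)$. Closing it with the arc $\operatorname{tail}(e_l)\to\operatorname{head}(e_{l+1})$ gives a cycle $C_l$. This cycle is shorter than $C$, since it omits $\operatorname{head}(e_l)$.

The closing arcs have the same total gain as $e_1,\dots,e_m$. Moreover, the walks $P_le_l$ for $l=m,\dots,1$ concatenate to a closed walk along $C$. So the total gain of the cycles $C_l$ is a positive integer multiple of the gain of $C$. One of them has nonnegative gain, a contradiction.

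By the claim, the matrix of coefficients of the tails of $A_j$ on its heads can be ordered to be triangular with nonzero diagonal. Replacing the heads by the tails therefore turns each $B_j$ into a basis $B_j''$. These bases form a partition $\pi''\ne\pi$ whose weight is at least that of $\pi$, so $\pi''$ is a maximizer.

Finally, take $j$ with $A_j\neq\emptyset$, and $e\in A_j$ such that no $e'$ satisfies $e'\succ e$. The other tails have zero coefficient on $\operatorname{head}(e)$. Hence $B_j''\setminus\{\operatorname{tail}(e)\}$ and $B_j\setminus\{\operatorname{head}(e)\}$ span the same hyperplane, and $\pi,\pi''$ are neighbours. ∎

### A.3 Products in a torus

The last lemma is an analogue, for dimensions, of Kneser's theorem on sumsets. Subtori play a similar role in the formula of Draisma, Rau and Yuen [6] for the dimension of an amoeba.

**Lemma A.3.** *Let $X\subseteq\mathbb T^m$ be closed and irreducible, and let $Y$ be the closure of the $n$-fold product $X\cdots X$. If $Y$ has finite stabilizer in $\mathbb T^m$, then $\dim Y=n\dim X$.*

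**Proof.** For $\omega\in\mathbb Z^m$, let $X_\omega$ be the set of vectors of leading coefficients of the points of $X$ over $\mathbb C((\tau))$ whose vector of orders is $\omega$. Substituting $c\tau$ for $\tau$ shows that $X_\omega$ is invariant under the group $\{c^\omega:c\in\mathbb C^*\}$. If $\omega_1+\dots+\omega_n=0$, then multiplying such points and setting $\tau=0$ shows that
$$
X_{\omega_1}\cdots X_{\omega_n}\subseteq Y. \tag{A.1}
$$

Suppose $\dim Y<n\dim X$. Then every nonempty fibre of the multiplication map $X^n\to Y$ contains an irreducible curve. Some coordinate is nonconstant on this curve, and so has a zero on its smooth completion. Expanding at that zero places the corresponding point of $Y$ in one of the sets (A.1), with the $\omega_j$ not all zero.

These countably many sets thus cover a dense open subset of $Y$. An irreducible complex variety is not a countable union of proper closed subsets, so one of them is dense in $Y$. Then $Y$ is invariant under $\{c^{\omega_j}:c\in\mathbb C^*\}$ for some $\omega_j\ne0$, contradicting the finiteness of its stabilizer. ∎
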